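# A finite-size Gaussian comparison theorem for split variational inclusions with matrix unknowns

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study split variational inclusions whose unknown is a matrix with $d$ columns, all measured by the same Gaussian matrix $A\in\mathbb R^{m\times n}$. For arbitrary maximal monotone operators, we bound the probability that a solution lies in a given set by the corresponding probability for a resolvent evaluated at Gaussian noise. The bound holds at finite size. It applies when $\|A\|\le R$ and the primal and dual solutions have singular values in $[1/R,R]$, where $R$ is at least $m+n$ and an absolute constant. It loses a factor $R^{Cd^2}$ and enlarges the set by $R^{-50}$. No potential, smoothness, separability, strong monotonicity or uniqueness is assumed.

As an application we describe all solutions of a noisy Hilbert–Banach split problem to accuracy $O(\sqrt{\log m/m})$. This application assumes that $d$ is fixed, $n=O(m)$, the noise is Gaussian and nonvanishing, the duality mapping is Lipschitz, and the state equations have a well-conditioned solution.

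**2020 Mathematics Subject Classification:** 47H05; 47J22; 60G15; 60B20.

**Keywords:** Split variational inclusion problem; maximal monotone operator; Gaussian comparison; Kac–Rice method.

## 1 Introduction

The *split inverse problem* of Censor, Gibali and Reich [9] asks for a solution of one problem whose image under a linear map solves a second problem. Its prototype is the split feasibility problem [8, 5]. A broader instance is Moudafi's *split variational inclusion problem* [15]: given maximal monotone operators $B_1,B_2$ and data $b$,

$$\text{find } x \text{ such that } 0\in B_1(x)\ \text{ and }\ 0\in B_2(Ax-b). \tag{1.1}$$

Tang, Gibali and Cho [19] took $B_1$ on a Hilbert space and $B_2$ on a Banach space $E$. They built two inertial methods around the map

$$x\mapsto (I+rB_1)^{-1}\big(x-\tau A^*J_E(I-Q_\mu^{B_2})(Ax-b)\big),$$

where $J_E$ is the duality mapping and $Q_\mu^{B_2}=(I+\mu J_E^{-1}B_2)^{-1}$. The fixed points of this map are the solutions of

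$$0\in B_1(x)+A^*\Phi(Ax-b),\qquad \Phi=\tfrac{\tau}{r}J_E(I-Q_\mu^{B_2}). \tag{1.2}$$

If (1.1) is consistent, the two problems have the same solutions. The methods of [19] are tested on signal recovery from Gaussian samples. In that setting noise can make (1.1) inconsistent, and a convergence theorem leaves open how a solution of (1.2) is related to the signal.

The standard tool for this question is Gordon's inequality [11], in the convex min–max form of Stojnic [18] and Thrampoulidis, Oymak and Hassibi [20]. For the Lasso it gives descriptions with errors of order $m^{-1/4}$ [14, 7]. Li and Wei [12] reached $m^{-1/3}$, up to logarithms, by message passing.

Gordon's method has two restrictions. It compares optimal values, so the operators must come from an objective function. It also needs the unknown to be a single vector. This excludes multichannel recovery, where the same $A$ acts on $d\ge2$ coupled columns.

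Two recent papers [22, 23] prove asymptotic matrix versions of the min–max comparison. Both also show that their comparison of values has no finite-size version for $d\ge2$. Asgari, Montanari and Saeed [2] treat smooth separable empirical risks with matrix unknowns by the Kac–Rice formula, to exponential order. For sequential procedures there are the comparison of Panahi [17] and the finite-sample state evolution of Celentano et al. [6].

Our goal is to remove both restrictions at finite size, by comparing solutions instead of values. Theorem 3.3 covers every maximal monotone operator. It applies to solutions with singular values in $[1/R,R]$ and loses a factor $R^{Cd^2}$. When $R$ is polynomial in $N=m+n$, this factor is $e^{o(N)}$ as long as $d=o(\sqrt{N/\log N})$.

Like [2], we count solutions in a lifted space. The new ingredient is a bound for the resulting expected determinant. For $d=1$, expected determinants obey an exact differential equation of a kind familiar from finite free probability [13]. For $d\ge2$, additional terms appear. We show that monotonicity allows a determinantal weight to absorb them (Lemma 3.1), and we pair the resulting differential inequality with an explicit Gaussian supersolution.

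Section 2 collects standard facts, and Section 3 proves the comparison. Section 4 applies it to (1.2), under the assumptions (A1)–(A2) stated there. Section 5 gives examples, and Section 6 concludes.

## 2 Preliminaries

Matrices carry the Frobenius inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. The operator norm is $\|\cdot\|$, and $P_s=(P+P^\top)/2$. A linear map $P$ is monotone exactly when $P_s\succeq0$. A *standard Gaussian* matrix has independent $N(0,1)$ entries.

**Theorem 2.1.** (Minty, Rockafellar; see [3]) *Let $\mathcal M$ be maximal monotone on a Euclidean space.*

(i) *The resolvent $J=(I+\mathcal M)^{-1}$ is everywhere defined and firmly nonexpansive. The map $w\mapsto(Jw,w-Jw)$ is a bijection onto the graph $\operatorname{gr}\mathcal M$.*

(ii) *Maximality is preserved by adding a continuous, everywhere defined monotone map, or the normal cone of a closed ball whose interior meets $\operatorname{dom}\mathcal M$.*

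(iii) *The zero set of $\mathcal M$ is convex. If $\mathcal M$ is strongly monotone or has bounded domain, it is onto.*

**Lemma 2.2.** (Area formula [10]) *If $\Psi:\mathbb R^D\to\mathbb R^D$ is Lipschitz and $f\ge0$ is Borel, then*
$$\int f(w)\,|\det\Psi'(w)|\,dw=\int\sum_{w\in\Psi^{-1}(z)}f(w)\,dz .$$

**Lemma 2.3.** ([4, 21]) *An $L$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\mathbb P(|f-\mathbb Ef|\ge t)\le2e^{-t^2/(2L^2)}$. A standard Gaussian $m\times n$ matrix satisfies $\mathbb E\|A\|\le\sqrt m+\sqrt n$.*

**Lemma 2.4.** *If $P_s\succeq\varepsilon I$ with $\varepsilon>0$, then $\det P>0$ and, for every matrix $B$ of the same size,*
$$|\det(P+B)|\le(1+\|B\|/\varepsilon)^{\operatorname{rank}B}\det P .$$

*Proof.* The eigenvalues of $P$ have positive real part, and $\|P^{-1}\|\le1/\varepsilon$. At most $\operatorname{rank}B$ eigenvalues of $I+P^{-1}B$ differ from $1$, and each has modulus at most $1+\|B\|/\varepsilon$. □

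## 3 Main results

Let $N=m+n$ and $1\le d\le\min\{m,n\}$. Put $\mathcal H=\mathbb R^{n\times d}\times\mathbb R^{m\times d}$ and $D=\dim\mathcal H=Nd$. Fix a maximal monotone operator $\mathcal M$ on $\mathcal H$. Points of $\mathcal H\times\mathcal H$ are written $\zeta=(Z,W)$, with $Z=(X,Y)$ and $W=(U,V)$.

For $A\in\mathbb R^{m\times n}$ and $\alpha,\beta\in\mathbb R^{d\times d}$, define
$$L_A(X,Y)=(A^\top Y,-AX),\qquad \Lambda_{\alpha,\beta}(X,Y)=(X\alpha,Y\beta).$$
The map $L_A$ is skew and has norm $\|A\|$. The map $\Lambda_{\alpha,\beta}$ is $\varepsilon$-strongly monotone if $\alpha_s,\beta_s\succeq\varepsilon I$. We compare two models.

**Model 1 (split inclusion).** Let $A$ be standard Gaussian. A *solution* is a point $\zeta\in\operatorname{gr}\mathcal M$ with
$$W+L_AZ=0,\quad\text{that is,}\quad U=-A^\top Y,\quad V=AX .$$
For $\mathcal M=B_1\times\Phi^{-1}$, this says $0\in B_1(X)+A^\top\Phi(AX)$.

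**Model 2 (resolvent of noise).** Let $(G,H)\in\mathcal H$ be standard Gaussian. Let $\theta=(\Sigma,T,\alpha,\beta)$ consist of $d\times d$ matrices, with $\Sigma,T$ symmetric positive definite and $\alpha_s,\beta_s\succ0$. Put
$$\Gamma_\theta(\zeta)=\big((U+X\alpha)\Sigma^{-1},\ (V+Y\beta)T^{-1}\big).$$
Let $\zeta_\theta$ be the unique point of $\operatorname{gr}\mathcal M$ with $\Gamma_\theta(\zeta_\theta)=(G,H)$. Thus
$$Z_\theta=(\mathcal M+\Lambda_{\alpha,\beta})^{-1}(G\Sigma,HT).$$

For any $\zeta$, writing $(G,H)=\Gamma_\theta(\zeta)$, define the *defect*
$$\begin{aligned}\Delta_\theta(\zeta)={}&\sqrt N\,\big(|T^{-1}X^\top XT^{-1}-I|+|\Sigma^{-1}Y^\top Y\Sigma^{-1}-I|\big)\\&+|(G^\top X-\Sigma\beta)T^{-1}|+|(H^\top Y-T\alpha)\Sigma^{-1}| .\end{aligned}\tag{3.1}$$
It measures the failure of the *state equations*
$$X^\top X=T^2,\qquad Y^\top Y=\Sigma^2,\qquad G^\top X=\Sigma\beta,\qquad H^\top Y=T\alpha .$$

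In this section $R\ge\max\{N,R_0\}$, where $R_0$ is a large absolute constant. In particular $d\le R$ and $D\le R^2$. The letter $C$ denotes absolute constants, and $\varepsilon=R^{-10}$.

We call $\zeta$ *$R$-regular* if all singular values of $X$ and $Y$ lie in $[1/R,R]$. Let $\Theta_R$ be the compact convex set of parameters with
$$\tfrac1{2R}I\preceq\Sigma,T\preceq2RI,\qquad \alpha_s,\beta_s\succeq\varepsilon I,\qquad|\alpha|,|\beta|\le R^7 .$$
The product rule gives the crude estimate
$$\Gamma\text{ and }\Delta\text{ are bounded by }R^{20}\text{ and are }R^{20}\text{-Lipschitz on }\Theta_R\times\{|\zeta|\le R^3\}. \tag{3.2}$$

### 3.1 Comparison analysis

We begin with two lemmas on determinants. Put
$$\Box=\sum_{u,v=1}^d\frac{\partial^2}{\partial\alpha_{uv}\,\partial\beta_{vu}},\qquad 
\chi(\alpha,\beta)=\begin{cases}(\det\alpha_s\det\beta_s)^{3d}&\text{if }\alpha_s,\beta_s\succ0,\\0&\text{otherwise.}\end{cases}$$
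The function $\chi$ is $C^2$, because $3d\ge3$.

**Lemma 3.1.** *Let $P$ be a linear map on $\mathcal H$ with $P_s\succ0$, and let*
$$p(t,\alpha,\beta)=\mathbb E\det\big(P+\sqrt t\,L_A+\Lambda_{\alpha,\beta}\big).$$
*Then $p$ is a polynomial, and $\partial_t(\chi p)\le\Box(\chi p)$ for all $t\ge0$ and all $\alpha,\beta$.*

*Proof.* Odd Gaussian moments vanish, so $p$ is a polynomial. Both sides of the inequality vanish unless $\alpha_s,\beta_s\succ0$, so assume this.

For deterministic $A$, let $f=\det(P+L_A+\Lambda_{\alpha,\beta})>0$ and $Q=(P+L_A+\Lambda_{\alpha,\beta})^{-1}$. Index the rows of $X$ by $j$ and the rows of $Y$ by $i$, using disjoint index sets. View each row as a vector in $\mathbb R^d$, so that $Q$ consists of $d\times d$ blocks.

The second derivative of the determinant in directions $B,B'$ is
$$f\,\big[\operatorname{tr}(QB)\operatorname{tr}(QB')-\operatorname{tr}(QBQB')\big].$$
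The derivative of $L_A$ in $A_{ij}$ has the block $I$ at $(j,i)$ and the block $-I$ at $(i,j)$. The map $\Lambda_{\alpha,\beta}$ has diagonal blocks $\alpha^\top$ and $\beta^\top$. Hence
$$\nabla_\alpha f=f\sum_jQ_{jj},\qquad\nabla_\beta f=f\sum_iQ_{ii},$$
$$\Box f=f\sum_{i,j}\big[\operatorname{tr}(Q_{jj}Q_{ii})-\operatorname{tr}Q_{ij}\operatorname{tr}Q_{ji}\big],$$
$$\partial^2_{A_{ij}}f=f\big[(\operatorname{tr}Q_{ij}-\operatorname{tr}Q_{ji})^2-\operatorname{tr}(Q_{ij}^2)-\operatorname{tr}(Q_{ji}^2)+2\operatorname{tr}(Q_{jj}Q_{ii})\big].$$
With $e_2(B)=\frac12[(\operatorname{tr}B)^2-\operatorname{tr}(B^2)]$, this gives
$$\tfrac12\sum_{i,j}\partial^2_{A_{ij}}f=\Box f+f\sum_{i,j}\big[e_2(Q_{ij})+e_2(Q_{ji})\big].\tag{3.3}$$

The last sum vanishes for $d=1$. To bound it in general, apply $Q$ to the element of $\mathcal H$ whose only nonzero row is $\xi$, in position $j$. Call the result $z$. By monotonicity,
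$$\langle\xi,Q_{jj}\xi\rangle=\langle Q^{-1}z,z\rangle\ge\sum_i|\beta_s^{1/2}Q_{ij}\xi|^2 .$$
Let $\xi$ run through the columns of $\beta_s^{-1/2}$ and add:
$$\sum_i|\beta_s^{1/2}Q_{ij}\beta_s^{-1/2}|^2\le\langle\beta_s^{-1},Q_{jj}\rangle .$$
The function $e_2$ is invariant under conjugation, and $e_2(B)\le d|B|^2$. Therefore
$$f\sum_{i,j}e_2(Q_{ij})\le d\,\langle\beta_s^{-1},\nabla_\alpha f\rangle,\qquad f\sum_{i,j}e_2(Q_{ji})\le d\,\langle\alpha_s^{-1},\nabla_\beta f\rangle, \tag{3.4}$$
where the second inequality follows by symmetry. Both right-hand sides are nonnegative.

Since $\nabla_\alpha\chi=3d\,\chi\,\alpha_s^{-1}$ and $\nabla_\beta\chi=3d\,\chi\,\beta_s^{-1}$, we have
$$\frac{\Box(\chi f)}{\chi}=\Box f+3d\langle\beta_s^{-1},\nabla_\alpha f\rangle+3d\langle\alpha_s^{-1},\nabla_\beta f\rangle+9d^2f\operatorname{tr}(\alpha_s^{-1}\beta_s^{-1}).$$
By (3.3) and (3.4), this is at least $\frac12\sum\partial^2_{A_{ij}}f$. Evaluate at $\sqrt tA$ and take expectations. The heat equation $\partial_tp=\frac12\mathbb E\sum(\partial^2_{A_{ij}}f)(\sqrt tA)$ finishes the proof. □

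**Lemma 3.2.** *Let $P$ be a monotone linear map on $\mathcal H$. Let $\frac1{2R}I\preceq\Sigma,T\preceq2RI$, and let $s\in\mathbb R^{d\times d}$ satisfy $|s|\le R^2$. Put*
$$\hat\alpha=T\alpha\Sigma^{-1},\qquad\hat\beta=T^{-1}\beta^\top\Sigma,\qquad q(\alpha,\beta)=\langle\hat\alpha,\hat\beta\rangle+|\hat\alpha-\hat\beta-s|^2 .$$
*Then*
$$\mathbb E\big[\mathbf 1_{\{\|A\|\le3R\}}\det(P+\varepsilon I+L_A)\big]\le R^{Cd^2}\max_{\alpha,\beta}\ \det(P+\Lambda_{\alpha,\beta})\,e^{-q(\alpha,\beta)},\tag{3.5}$$
*where the maximum is over all $\alpha,\beta$ with $(\Sigma,T,\alpha,\beta)\in\Theta_R$.*

*Proof.* The linear substitution $(\alpha,\beta)\mapsto(\hat\alpha,\hat\beta)$ preserves volume and satisfies $\langle\hat\alpha,\hat\beta\rangle=\operatorname{tr}(\alpha\beta)$. Hence $\Box=\sum_{u,v}\partial_{\hat\alpha_{uv}}\partial_{\hat\beta_{uv}}$. For $0<r\le1$, set $e_r=\hat\alpha-\hat\beta-rs$ and
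$$\varphi_r=r^{d^2}\exp\Big(-\frac{\langle\hat\alpha,\hat\beta\rangle+|e_r|^2}{r}\Big).$$
The gradients of $\log\varphi_r$ in $\hat\alpha$ and $\hat\beta$ are $-(\hat\beta+2e_r)/r$ and $-(\hat\alpha-2e_r)/r$. Therefore
$$\frac{\Box\varphi_r}{\varphi_r}=\frac{d^2}r+\frac{\langle\hat\alpha,\hat\beta\rangle-2|e_r|^2+2r\langle e_r,s\rangle}{r^2}=\frac{\partial_r\varphi_r}{\varphi_r}-\frac{3|e_r|^2}{r^2}.$$
Thus $\partial_r\varphi_r\ge\Box\varphi_r$.

Let $p$ be the polynomial of Lemma 3.1 for $P+\varepsilon I$, and put
$$\mathcal I(r)=\int\chi\,p(1-r,\alpha,\beta)\,\varphi_r\,d\alpha\,d\beta .$$
Write $\ell^2=|\hat\alpha|^2+|\hat\beta|^2$. Since $\langle\hat\alpha,\hat\beta\rangle+|\hat\alpha-\hat\beta|^2\ge\ell^2/2$, the function $\varphi_r$ has Gaussian decay. We may therefore differentiate under the integral and integrate by parts. Lemma 3.1 and $\chi p\ge0$ give
$$\mathcal I'(r)\ge\int\big[-\varphi_r\,\Box(\chi p)+\chi p\,\Box\varphi_r\big]=0 .$$
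So $\mathcal I(r_0)\le\mathcal I(1)$ for $r_0=R^{-14}$. We estimate the two ends.

Consider the pairs with $|\alpha-r_0I|,|\beta-r_0I|\le r_0/2$. They form a set of volume at least $(r_0/d)^{2d^2}$. On this set $\chi\ge(r_0/2)^{6d^2}$ and $|\hat\alpha|,|\hat\beta|\le R^3r_0$, so $\varphi_{r_0}\ge r_0^{d^2}/2$. If also $\|A\|\le3R$, then Lemma 2.4 gives
$$\det(P+\varepsilon I+L_A)\le(1+5Rr_0/\varepsilon)^D\det\big(P+\varepsilon I+\sqrt{1-r_0}\,L_A+\Lambda_{\alpha,\beta}\big).$$
The prefactor is at most $2$. Hence the left side of (3.5) is at most $R^{Cd^2}\mathcal I(r_0)$.

For $\alpha_s,\beta_s\succeq0$, let $h=\det(P+\varepsilon I+\Lambda_{\alpha,\beta})e^{-q}$, so that $\mathcal I(1)=\int\chi h$. We have $|\alpha|,|\beta|\le4R^2\ell$. If $\ell\ge R^4$, then $q-q(0,0)\ge\ell^2/3$, and Lemma 2.4 yields
$$h(\alpha,\beta)\le h(0,0)\,(1+4R^{12}\ell)^De^{-\ell^2/3}\le h(0,0)\,e^{-\ell^2/4}.$$
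Since $\chi\le(4R^2\ell)^{6d^2}$, integration over $\mathbb R^{2d^2}$ gives
$$\mathcal I(1)\le R^{Cd^2}\max_{\ell\le R^4}h .$$
Finally, replace a maximizer $(\alpha,\beta)$ by $(\alpha+\varepsilon I,\beta+\varepsilon I)$. This absorbs $\varepsilon I$ into $\Lambda_{\alpha,\beta}$, changes $q$ by at most $1$, and produces a point of $\Theta_R$. □

**Theorem 3.3.** *There are absolute constants $C,R_0$ with the following property. For every maximal monotone operator $\mathcal M$ on $\mathcal H$, every $R\ge\max\{N,R_0\}$ and every Borel set $S\subset\mathcal H\times\mathcal H$,*
$$\begin{aligned}&\mathbb P\big(\|A\|\le R\text{ and Model 1 has an }R\text{-regular solution in }S\big)\\&\qquad\le R^{Cd^2}\sup_{\theta\in\Theta_R}\mathbb E\Big[\mathbf 1_{\{\operatorname{dist}(\zeta_\theta,S)\le R^{-50}\}}\ e^{-\Delta_\theta(\zeta_\theta)^2/8}\Big].\end{aligned}\tag{3.6}$$

*Proof.* We may replace $S$ by its closure. The event on the left, which we call $\mathcal E$, is then closed. Put $\rho=R^{-100}$, and let $v_k$ be the volume of the unit ball of $\mathbb R^k$.

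Let $J$ be the resolvent of $\mathcal M$, and put $\zeta(w)=(Jw,w-Jw)$. At almost every $w$ the derivative $J'=J'(w)$ exists, and $\|2J'-I\|\le1$. For a linear map $B$, put
$$j_w(B)=\det(I-J'+BJ').$$
The matrices $J_k=(1-\frac1k)J'+\frac1{2k}I$ have positive determinant, and $P_k=J_k^{-1}-I$ is monotone. Moreover $\det(P_k+B)\det J_k\to j_w(B)$, locally uniformly in $B$. Consequently $j_w(B)\ge0$ for monotone $B$, and the inequalities of Lemmas 2.4 and 3.2 hold with $j_w(\cdot)$ in place of $\det(P+\cdot)$.

*Step 1: every solution occupies volume.* Suppose that $\mathcal E$ occurs, with solution $(Z_0,W_0)$. Writing $\zeta(w)=(Z,W)$, define
$$\Psi(w)=W+L_AZ+\varepsilon(Z-Z_0).$$
This map is Lipschitz, has Jacobian $j_w(L_A+\varepsilon I)$, and is onto by Theorem 2.1. Monotonicity gives $\langle W+L_AZ,Z-Z_0\rangle\ge0$, so
$$|W+L_AZ|^2+\varepsilon^2|Z-Z_0|^2\le|\Psi(w)|^2 .$$
If $|\Psi(w)|\le\rho$, then $|Z-Z_0|\le R^{-90}$ and $|W-W_0|\le2R^{-89}$. Hence $w\in\Omega$ and $A\in\mathcal A_w$, where
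$$\Omega=\{w:\ \zeta(w)\text{ is }2R\text{-regular and }\operatorname{dist}(\zeta(w),S)\le R^{-50}\},$$
$$\mathcal A_w=\{A:\ \|A\|\le R,\ |W+L_AZ|\le\rho\}.$$
The set $\Omega$ is deterministic. Lemma 2.2 and Tonelli's theorem give
$$\mathbb P(\mathcal E)\le\int_\Omega\kappa(w)\,dw,\qquad\kappa(w)=\frac{\mathbb E\big[\mathbf 1_{\{A\in\mathcal A_w\}}\,j_w(L_A+\varepsilon I)\big]}{v_D\,\rho^D}.\tag{3.7}$$

*Step 2: separating the determinant from the constraint.* Fix $w\in\Omega$ such that $J'(w)$ exists and $\mathcal A_w\neq\emptyset$. Take polar decompositions $X=\hat XT_0$ and $Y=\hat Y\Sigma_0$. Write $A=A_1+A_2$, where
$$A_2=(I-\hat Y\hat Y^\top)A(I-\hat X\hat X^\top).$$
Then $A_1$ and $A_2$ are independent, $L_AZ=L_{A_1}Z$, and $\operatorname{rank}L_{A_1}\le4d^2$. The matrix $A_1$ is standard Gaussian in a space of dimension $k=D-d^2$, and
$$|A_1|^2=|A^\top\hat Y|^2+|A\hat X|^2-|\hat Y^\top A\hat X|^2.\tag{3.8}$$

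Let $\mathcal B=\{A_1:A\in\mathcal A_w\}$. If $\|A\|\le R$, then $\|A_2\|\le R$ and $\|A_1\|\le2R$. In particular $\mathbb P(\|A_1\|\le2R)\ge\frac12$. Use Lemma 2.4 and independence twice, first to remove $A_1$ from the determinant and then to restore it:
$$\begin{aligned}\mathbb E\big[\mathbf 1_{\{A\in\mathcal A_w\}}j_w(L_A+\varepsilon I)\big]&\le R^{Cd^2}\,\mathbb P(A_1\in\mathcal B)\,\mathbb E\big[\mathbf 1_{\{\|A_2\|\le R\}}j_w(L_{A_2}+\varepsilon I)\big]\\&\le R^{Cd^2}\,\mathbb P(A_1\in\mathcal B)\,\mathbb E\big[\mathbf 1_{\{\|A\|\le3R\}}j_w(L_A+\varepsilon I)\big].\end{aligned}$$

Put $\omega(\Sigma,T)=(\det\Sigma)^n(\det T)^m$ and $\omega_0=\omega(\Sigma_0,T_0)$. By (3.8), the map $A_1\mapsto(A_1^\top\hat Y,-A_1\hat X)$ does not decrease norms. Right multiplication by $(\Sigma_0,T_0)$ has determinant $\omega_0$ on $\mathcal H$ and norm at most $2R$. Thus $A_1\mapsto L_{A_1}Z$ multiplies $k$-dimensional volume by at least $\omega_0(2R)^{-d^2}$.

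This map sends $\mathcal B$ into a ball of radius $\rho$. Since $v_{l-1}\le l\,v_l$ for every $l$, we obtain
$$\operatorname{vol}_k(\mathcal B)\le v_k\rho^k(2R)^{d^2}\omega_0^{-1}\le R^{Cd^2}v_D\,\rho^D\omega_0^{-1}.$$
Choose $A^\circ\in\mathcal A_w$ minimizing $|A_1^\circ|$. Bounding the Gaussian density on $\mathcal B$ by its maximum gives
$$\kappa(w)\le\frac{R^{Cd^2}\,e^{-|A_1^\circ|^2/2}}{(2\pi)^{D/2}\,\omega_0}\ \mathbb E\big[\mathbf 1_{\{\|A\|\le3R\}}j_w(L_A+\varepsilon I)\big].\tag{3.9}$$

*Step 3: completing the square.* Apply Lemma 3.2 with $\Sigma_0,T_0$ and $s=\hat X^\top A^{\circ\top}\hat Y$. Let $\theta_0=(\Sigma_0,T_0,\alpha_0,\beta_0)$ attain the maximum, and let $\hat\alpha,\hat\beta$ be the associated matrices.

The point $\zeta^\circ=(Z,-L_{A^\circ}Z)$ is within $\rho$ of $\zeta(w)$, and
$$\Gamma_{\theta_0}(\zeta^\circ)=(G^\circ,H^\circ)=\big(-A^{\circ\top}\hat Y+\hat X\hat\alpha,\ \ A^\circ\hat X+\hat Y\hat\beta^\top\big).$$
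Put $e_1=\hat\alpha-\hat\beta-s$. Since $\hat X^\top G^\circ=\hat\alpha-s$ and $H^{\circ\top}\hat Y=\hat\beta+s$, we have $\Delta_{\theta_0}(\zeta^\circ)=2|e_1|$. By (3.8),
$$\begin{aligned}|G^\circ|^2+|H^\circ|^2&=|A_1^\circ|^2-|s|^2+|\hat\alpha-s|^2+|\hat\beta+s|^2\\&=|A_1^\circ|^2+2\langle\hat\alpha,\hat\beta\rangle+|e_1|^2 .\end{aligned}$$
Consequently
$$\tfrac12|A_1^\circ|^2+q(\alpha_0,\beta_0)=\tfrac12|\Gamma_{\theta_0}(\zeta^\circ)|^2+\tfrac18\Delta_{\theta_0}(\zeta^\circ)^2.\tag{3.10}$$

Fix a $\rho$-net $\mathcal N\subset\Theta_R$, independent of $w$, with at most $R^{Cd^2}$ points. Replace $\theta_0$ by a nearest point of $\mathcal N$, and $\zeta^\circ$ by $\zeta(w)$. By (3.2), the right side of (3.10) changes by at most $1$. By Lemma 2.4, $\omega$ and $j_w(\Lambda_{\alpha,\beta})$ change by factors of at most $2$. Thus (3.9) and Lemma 3.2 give
$$\kappa(w)\le R^{Cd^2}\sum_{\theta\in\mathcal N}\frac{j_w(\Lambda_{\alpha,\beta})}{\omega(\Sigma,T)}\cdot\frac{e^{-|\Gamma_\theta(\zeta(w))|^2/2}}{(2\pi)^{D/2}}\cdot e^{-\Delta_\theta(\zeta(w))^2/8}.$$

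For fixed $\theta$, the map $w\mapsto\Gamma_\theta(\zeta(w))$ is a Lipschitz bijection of $\mathcal H$ with Jacobian $j_w(\Lambda_{\alpha,\beta})/\omega(\Sigma,T)$. By Lemma 2.2, the integral of each summand over $\Omega$ is at most the expectation in (3.6). Together with (3.7), this proves the theorem. □

It follows that, after a linear correction, every regular solution inherits the sufficiently likely properties of Gaussian noise.

**Corollary 3.4.** *Let $\mathcal M$ and $R$ be as in Theorem 3.3, let $\mathcal G\subset\mathcal H$ be Borel, and let $t>0$. Outside an event of probability at most*
$$2e^{-R^2/8}+R^{Cd^2}\big(\mathbb P((G,H)\notin\mathcal G)+e^{-t^2/8}\big),$$
*every $R$-regular solution $\zeta$ admits a parameter $\theta\in\Theta_R$ with*
$$\operatorname{dist}(\Gamma_\theta(\zeta),\mathcal G)\le1/R,\qquad\Delta_\theta(\zeta)\le t+1 .$$
*In particular, with probability at least $1-1/R$, every $R$-regular solution admits a $\theta\in\Theta_R$ for which the defect and all entries of*
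$$(X\alpha-A^\top Y)\Sigma^{-1}\quad\text{and}\quad(AX+Y\beta)T^{-1}$$
*are at most $Cd\sqrt{\log R}$ in absolute value.*

*Proof.* Lemma 2.3 gives $\mathbb P(\|A\|>R)\le2e^{-R^2/8}$. If $\|A\|\le R$, all $R$-regular solutions satisfy $|\zeta|\le R^3/2$. Let $S$ consist of the points of that ball which admit no such $\theta$. By (3.2), $\operatorname{dist}(\zeta_\theta,S)\le R^{-50}$ forces $(G,H)\notin\mathcal G$ or $\Delta_\theta(\zeta_\theta)>t$. Now apply (3.6).

For the last assertion, let $\mathcal G$ be the set where all entries lie in $[-t,t]$, with $t$ a large multiple of $d\sqrt{\log R}$. □

## 4 Application

We return to (1.2), with a deterministic signal $X^\natural\in\mathbb R^{n\times d}$. In this section all Gaussian matrices have independent $N(0,1/m)$ entries. The data are $b=AX^\natural+\eta\Xi$, where the Gaussian matrix $\Xi\in\mathbb R^{m\times d}$ is independent of $A$. We study the pairs $(X,Y)$ satisfying
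$$0\in B_1(X)+A^\top Y,\qquad Y=\Phi(AX-b),\tag{4.1}$$
where $B_1$ is any maximal monotone operator on $\mathbb R^{n\times d}$.

Let $E$ be $\mathbb R^{m\times d}$ with a strictly convex norm whose duality mapping is $L$-Lipschitz in the Frobenius norm. Since $J_E$ is the gradient of a convex function, it is $1/L$-cocoercive by the Baillon–Haddad theorem [3]. Also $J_E(V-Q_\mu^{B_2}V)\in\mu B_2(Q_\mu^{B_2}V)$. Monotonicity of $B_2$ therefore gives
$$\langle\Phi V-\Phi V',V-V'\rangle\ge\frac r{\tau L}|\Phi V-\Phi V'|^2 .$$
Only this cocoercivity is used below. Fix $K\ge2$ and assume the following.

**(A1)** We have $n\le Km$ and $\eta\ge1/K$, and $\Phi$ is $1/K$-cocoercive.

**(A2)** There is a parameter $\theta_*=(\Sigma_*,T_*,\alpha_*,\beta_*)$ with
$$K^{-1}I\preceq\Sigma_*,T_*\preceq KI,\qquad(\alpha_*)_s\succeq K^{-1}I,\qquad(\beta_*)_s\succeq0,\qquad\|\alpha_*\|,\|\beta_*\|\le K,\tag{4.2}$$
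such that the pair $(X_*,Y_*)$ defined by
$$G\Sigma_*\in B_1(X_*)+(X_*-X^\natural)\alpha_*,\qquad Y_*=\Phi(HT_*-Y_*\beta_*)\tag{4.3}$$
satisfies
$$\begin{aligned}T_*^2&=\eta^2I+\mathbb E(X_*-X^\natural)^\top(X_*-X^\natural),&\Sigma_*^2&=\mathbb E\,Y_*^\top Y_*,\\ \Sigma_*\beta_*&=\mathbb E\,G^\top(X_*-X^\natural),&T_*\alpha_*&=\mathbb E\,H^\top Y_* .\end{aligned}\tag{4.4}$$

The operator $\Phi^{-1}$ is maximal and $1/K$-strongly monotone. Hence (4.3) defines $(X_*,Y_*)$ uniquely, as a $K^2$-Lipschitz function of $(G,H)$.

Let $\bar\Delta_\theta$ denote (3.1) without the factor $\sqrt N$. Applying Theorem 3.3 to $\sqrt m\,\mathcal M$ and rescaling gives (3.6) in the present normalization, for sets that constrain only $Z$. The norm condition becomes $\|A\|\le R/\sqrt m$, and the weight is at most $e^{-m\bar\Delta_\theta^2/8}$.

From now on, constants may depend on $K$ and $d$. The next lemma identifies the parameters of small defect. It rotates the noise by polar factors, as in the optimal coupling of Gaussian vectors [16].

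**Lemma 4.1.** *Let $F$ be a monotone operator whose domain consists of matrices with last $d$ rows equal to $\eta I$, where $\eta\ge1/K$. Let $M$ be $1/K$-strongly monotone, and let $\theta_*$ satisfy (4.2). For each $\theta$ with $\Sigma,T\succ0$ and $\alpha_s,\beta_s\succeq0$, there are orthogonal matrices $O_1,O_2$, depending only on $\theta,\theta_*,K$, with the following property.*

*Suppose that $\zeta,\zeta_*\in\operatorname{gr}(F\times M)$ satisfy*
$$\Gamma_\theta(\zeta)=(G,H),\qquad\Gamma_{\theta_*}(\zeta_*)=(GO_2,HO_1),$$
$$|Z|,\|G\|,\|H\|\le K',\qquad\bar\Delta_\theta(\zeta),\ \bar\Delta_{\theta_*}(\zeta_*)\le\delta\le\tfrac12 .$$
*Then $|Z-Z_*|\le C\delta$, where $C$ depends only on $K,K',d$.*

*Proof.* Put $\lambda=1/K$. Define $O_1,O_2$ by the polar decompositions
$$T(\alpha+\alpha_*^\top)T_*=\Pi O_1,\qquad\Sigma(\beta+\beta_*^\top+2\lambda I)\Sigma_*=\Pi'O_2,\qquad\Pi,\Pi'\succ0 .$$
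Set $T'=O_1T_*$, $\Sigma'=O_2\Sigma_*$, and
$$u=T-T',\quad v=T\alpha-T'\alpha_*,\quad u'=\Sigma-\Sigma',\quad v'=\Sigma\beta-\Sigma'\beta_* .$$
The defect bounds give $T^2\preceq2X^\top X$ and $\Sigma^2\preceq2Y^\top Y$. They then show that $T,\Sigma,T\alpha,\Sigma\beta$ are bounded by a constant, and that
$$H^\top(Y-Y_*)=v+O(\delta),\qquad G^\top(X-X_*)=v'+O(\delta).\tag{4.5}$$

Put $\hat X=XT^{-1}$ and $\hat X_*=X_*T'^{-1}$. The symmetric matrices $g=\hat X^\top\hat X-I$ and $g_*=\hat X_*^\top\hat X_*-I$ have norm at most $\delta$. Expanding, and using the symmetry of $\Pi=T(\alpha+\alpha_*^\top)T'^\top$, we find
$$\begin{aligned}\langle X\alpha-X_*\alpha_*,X-X_*\rangle={}&\langle u,v\rangle+\tfrac12|(\hat X-\hat X_*)\Pi^{1/2}|^2\\&+\tfrac12\langle g,\,T\alpha u^\top+Tv^\top\rangle-\tfrac12\langle g_*,\,vT'^\top+u(T'\alpha_*)^\top\rangle .\end{aligned}$$
By (4.2), $\Pi^2\succeq K^{-4}T^2$. Operator monotonicity of the square root gives $\Pi\succeq K^{-2}T\succeq cT^2$. With $\xi=|(\hat X-\hat X_*)T|$, it follows that
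$$\langle X\alpha-X_*\alpha_*,X-X_*\rangle\ge\langle u,v\rangle+c\xi^2-C\delta(|u|+|v|).\tag{4.6}$$
Apply the same computation to $Y$, with $\beta+\lambda I$ and $\beta_*+\lambda I$. With $\xi'=|(Y\Sigma^{-1}-Y_*\Sigma'^{-1})\Sigma|$, it gives
$$\langle Y\beta-Y_*\beta_*,Y-Y_*\rangle+\lambda|Y-Y_*|^2\ge\langle u',v'\rangle+\lambda|u'|^2+c\xi'^2-C\delta(|u'|+|v'|).\tag{4.7}$$

We have $U-U_*=Gu'-(X\alpha-X_*\alpha_*)$ and $V-V_*=Hu-(Y\beta-Y_*\beta_*)$. By the monotonicity of $F$ and the strong monotonicity of $M$, the left sides of (4.6) and (4.7) have sum at most
$$\langle Gu',X-X_*\rangle+\langle Hu,Y-Y_*\rangle .$$
By (4.5), the terms $\langle u,v\rangle$ and $\langle u',v'\rangle$ cancel. Thus $\sigma=\xi+\xi'+|u'|$ satisfies
$$\sigma^2\le C\delta\,(|u|+|u'|+|v|+|v'|).\tag{4.8}$$

Finally, $X-X_*=(\hat X-\hat X_*)T+\hat X_*u$. The last $d$ rows of the left side vanish, while those of $\hat X_*$ equal $\eta T'^{-1}$. Hence $|u|\le K^2\xi$ and $|X-X_*|\le C\xi$. The analogous decomposition gives $|Y-Y_*|\le\xi'+2|u'|$.

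Now (4.5) and (4.8) yield $\sigma^2\le C\delta(\sigma+\delta)$. Hence $\sigma\le C\delta$, and the claim follows. □

**Theorem 4.2.** *Assume (A1), (A2) and $m\ge2$. There are $C,c>0$, depending only on $K$ and $d$, with the following property. Let $\mathcal D$ be a Borel set of pairs $(X,Y)$, and let $0<\delta\le c$. Outside an event of probability at most*
$$m^C\big(\mathbb P((X_*,Y_*)\notin\mathcal D)+e^{-m\delta^2}\big),$$
*problem (4.1) has a solution, and all its solutions lie within $C\delta$ of $\mathcal D$.*

*In particular, let $\psi$ be $1$-Lipschitz, and let $t\ge0$ satisfy $t+\log m\le cm$. With probability at least $1-e^{-t}$, solutions exist and all of them satisfy*
$$|\psi(X,Y)-\mathbb E\psi(X_*,Y_*)|\le C\sqrt{\frac{t+\log m}m}.\tag{4.9}$$

*Proof.* The first bound is trivial for $\delta<m^{-1/2}$. So we may assume $\delta\ge m^{-1/2}$, and hence that $m$ is large. Take $R=m^2$.

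*Step 1: reduction to Model 1.* Put $\tilde A=[A,-\Xi]$, and let $\tilde X$ be $X-X^\natural$ with the rows $\eta I$ appended. Then $\tilde A\tilde X=AX-b$. Define $F(\tilde X)=B_1(X)\times\mathbb R^{d\times d}$ on such matrices, and $F=\emptyset$ elsewhere. This operator is maximal monotone, and (4.1) is Model 1 for $F\times\Phi^{-1}$ and $\tilde A$. We identify $X$ with $\tilde X$, and give $G$ the corresponding $d$ extra rows.

Let $\zeta_*$ be the graph point determined by (4.3). Each entry of $\tilde X_*^\top\tilde X_*$, $Y_*^\top Y_*$, $G^\top\tilde X_*$ and $H^\top Y_*$ has the form $(f_+^2-f_-^2)/4$, where $f_\pm$ are the norms of the sum and difference of two columns. These norms are $C$-Lipschitz in $(G,H)$ and have bounded second moments. Lemma 2.3 and (4.4) therefore give
$$\mathbb P(\bar\Delta_{\theta_*}(\zeta_*)>\delta)\le Ce^{-cm\delta^2},\qquad0<\delta\le1.\tag{4.10}$$

*Step 2: two auxiliary problems.* Let $\rho_0=2K\sqrt d+2$, and let $F_0$ be $F$ plus the normal cone of $\{|\tilde X|\le\rho_0\}$. It is maximal by Theorem 2.1, because $\mathbb E|\tilde X_*|^2\le dK^2$. For $\iota\in\{0,1\}$, consider
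$$0\in F_0(\tilde X)+\tilde A^\top Y+\iota\eta'A'^\top,\qquad Y=\Phi(\tilde A\tilde X).\tag{$P_\iota$}$$
Here $A'$ consists of $d$ further Gaussian rows, and $\eta'\in(0,1)$ is a constant to be chosen.

Both problems have solutions, since $\operatorname{dom}F_0$ is bounded. Both are instances of Model 1. For $(P_1)$, append $A'$ to $\tilde A$ and the fixed rows $\eta'I$ to $Y$, extending $\Phi^{-1}$ as we extended $B_1$.

We work on the event $\mathcal E_0$ that the stacked matrix formed by $\tilde A$ and $A'$ has norm at most a suitable constant. Its complement has probability at most $2e^{-m}$. The map $\Phi$ is $K$-Lipschitz, and (4.2)–(4.4) give $|\Phi(0)|\le C$. So on $\mathcal E_0$ all solutions of both problems satisfy $|Z|\le C$.

We claim that, for every Borel set $\mathcal D$ and $\max\{m^{-1/2},\iota C_0\eta'\}\le\delta\le\frac12$,
$$\begin{aligned}&\mathbb P\big(\mathcal E_0,\text{ and some }R\text{-regular solution of }(P_\iota)\text{ is farther than }C_1\delta\text{ from }\mathcal D\big)\\&\qquad\le m^C\big(\mathbb P((X_*,Y_*)\notin\mathcal D)+e^{-cm\delta^2}\big).\end{aligned}\tag{4.11}$$
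The constants $C_0,C_1$ do not depend on $\eta'$. Fixed rows count for regularity but are ignored in the distance.

To prove the claim, apply Theorem 3.3 to the set of points with $|Z|\le C$ that are farther than $C_1\delta$ from $\mathcal D$. Fix $\theta$. The event $\bar\Delta_\theta(\zeta_\theta)>\delta$ contributes at most $e^{-m\delta^2/8}$ to the expectation.

Construct $\zeta_*$ from $(GO_2,HO_1)$, which has the same law as $(G,H)$. When $\iota=1$, append the rows $\eta'I$. For bounded $\|H\|$, this changes its defect by $O(\eta')$. By (4.10), outside an event of probability at most $\mathbb P((X_*,Y_*)\notin\mathcal D)+Ce^{-cm\delta^2}$, we have
$$(X_*,Y_*)\in\mathcal D,\qquad\bar\Delta_{\theta_*}(\zeta_*)\le\delta,\qquad\|G\|,\|H\|\le C .$$
Then $|\tilde X_*|\le\rho_0-2$, so $\zeta_*$ lies in the graph of the truncated operator. If $\zeta_\theta$ has defect at most $\delta$ and lies in the enlarged set, Lemma 4.1 places it within $C\delta$ of $\mathcal D$. This is impossible for large $C_1$, which proves (4.11).

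*Step 3: removing regularity and truncation.* On $\mathcal E_0$, every solution of $(P_1)$ is $R$-regular because of its fixed rows. Apply (4.11) with
$$\mathcal D=\{\sigma_{\min}(Y)\ge1/(2K)\}$$
and a small constant $\delta$, taking $\eta'\le\delta/C_0$. Together with (4.10), this shows that all solutions of $(P_1)$ have $\sigma_{\min}(Y)\ge3/(8K)$, except with probability $m^Ce^{-cm}$.

For solutions $(\tilde X^\iota,Y^\iota)$ of the two problems, monotonicity gives
$$K^{-1}|Y^0-Y^1|^2\le\langle Y^0-Y^1,\tilde A(\tilde X^0-\tilde X^1)\rangle\le\eta'\langle A'^\top,\tilde X^0-\tilde X^1\rangle\le C\eta' .$$
Choose $\eta'$ so small that $|Y^0-Y^1|\le1/(8K)$. Then, with the same exceptional probability, every solution of $(P_0)$ is $R$-regular.

Now apply (4.11) with $\iota=0$ to the given set $\mathcal D$, intersected with $\{|\tilde X|\le\rho_0-2\}$. By (4.10), the intersection costs only $Ce^{-cm}$. If $C_1\delta\le1$, all solutions of $(P_0)$ lie in the interior of the ball, so they solve (4.1).

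Problem (4.1) has no other solution. Indeed, its solution set is convex, so a solution outside the ball would yield one on the sphere, and that point would solve $(P_0)$. Rescaling $\delta$ by a constant proves the first assertion.

For (4.9), take $\mathcal D=\{|\psi-\mathbb E\psi(X_*,Y_*)|\le2K^2\delta\}$, use Lemma 2.3, and let $m\delta^2$ be a large multiple of $t+\log m$. □

## 5 Examples

**Example 5.1.** *A class satisfying (A2) without strong monotonicity of $B_1$.* Take $E$ Euclidean, $B_2$ the normal cone of $\{0\}$ and $\tau=r$. Then $\Phi=I$, which is the least-squares data term of the recovery experiment in [19].

Let $B_1$ be any maximal monotone operator whose domain $\mathcal C$ satisfies
$$\sup_{X\in\mathcal C}|X-X^\natural|\le\rho,\qquad\sup_{|e|=1}\ \mathbb E\sup_{X\in\mathcal C}\langle g,(X-X^\natural)e\rangle\le\frac\eta2,$$
where $g\sim N(0,I_n/m)$. For instance, $B_1$ may be a normal cone plus a skew coupling of the channels. We show that (A2) holds with $K$ depending only on $\eta$ and $\rho$.

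Consider the compact convex set of pairs $(T,\beta)$ with $\eta I\preceq T\preceq(\eta+\rho)I$, $\beta_s\succeq0$ and $\|\beta\|\le1$. Put
$$\alpha=(I+\beta)^{-1},\qquad\Sigma=(\alpha^\top T^2\alpha)^{1/2}.$$
Then $\alpha_s\succeq I/4$, $\|\alpha\|\le1$, and $\frac\eta2I\preceq\Sigma\preceq(\eta+\rho)I$. With these parameters, (4.3) gives $Y_*=HT\alpha$, so the two equations for $Y_*$ in (4.4) hold. Define
$$T^+=\big(\eta^2I+\mathbb E(X_*-X^\natural)^\top(X_*-X^\natural)\big)^{1/2},\qquad\beta^+=\Sigma^{-1}\mathbb E\,G^\top(X_*-X^\natural).$$
The hypotheses give $\eta I\preceq T^+\preceq(\eta+\rho)I$ and $\|\beta^+\|\le1$.

By Gaussian integration by parts, $m(\beta^+)^\top$ is the expected sum of the diagonal blocks of the Jacobian of the monotone Lipschitz map $G\Sigma\mapsto X_*$. Hence $(\beta^+)_s\succeq0$. Since $\alpha_s\succeq I/4$, the map $(T,\beta)\mapsto(T^+,\beta^+)$ is continuous. Brouwer's theorem supplies a fixed point, which solves (4.4).

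**Example 5.2.** *Sharpness.* Let $\mathcal M$ be the normal cone of a single point $(X_0,Y_0)$, where both matrices have orthonormal columns. The solution of Model 1 always lies in
$$S=\{\zeta:\ X_0^\top U+V^\top Y_0=0\}.$$
In Model 2, the matrix $X_0^\top U+V^\top Y_0$ has density at most $R^{d^2}$. So the expectation in (3.6) is at most $(4R^{-49})^{d^2}$, and the exponent in (3.6) must be of order $d^2$.

Next take $\Phi=I$, and let $B_1$ be the normal cone of $\{X^\natural\}$. Then $Y=-\eta\Xi$, and each entry of $Y$ has standard deviation $\eta/\sqrt m$. Thus (4.9) is optimal up to the logarithm.

**Example 5.3.** *Inertial trajectories.* Matrix unknowns also arise from a single signal. Let $\mathcal M_0$ be maximal monotone on $\mathbb R^n\times\mathbb R^m$. From deterministic points $z_{-1},z_0$, run the inertial proximal method of Alvarez and Attouch [1]:
$$z_k=\big(I+r(\mathcal M_0+L_A)\big)^{-1}\big(z_{k-1}+\gamma(z_{k-1}-z_{k-2})\big),\qquad k=1,\dots,d .$$
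The matrix $Z=(z_1,\dots,z_d)$ solves Model 1 for the operator whose $k$th column is
$$\mathcal M_0(z_k)+r^{-1}\big(z_k-(1+\gamma)z_{k-1}+\gamma z_{k-2}\big).$$
The linear part of the bracket is a Toeplitz map, nonsymmetric for $d\ge2$. Its symbol has real part
$$(1-\cos\phi)\big(1-\gamma(1+2\cos\phi)\big),$$
which is nonnegative for $0\le\gamma\le1/3$. In this range the operator is maximal monotone. Theorem 3.3 then applies to the whole trajectory, on the event that the trajectory is $R$-regular. We do not estimate the probability of that event.

## 6 Conclusion

We have proved a finite-size Gaussian comparison for the regular solutions of monotone inclusions with matrix unknowns. It requires no objective function and loses a factor $R^{Cd^2}$. Under (A1) and (A2), it describes every fixed point of the split iteration in [19], for noisy multichannel data, at a nearly optimal rate.

The existence of a well-conditioned solution of the state equations is an assumption of Theorem 4.2. We have verified it for the class in Example 5.1, but not in general. We also do not know whether the logarithm in (4.9) can be removed for $d\ge2$.

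## References

[1] Alvarez F., Attouch H.: An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. *Set-Valued Anal.* **9**, 3–11 (2001).

[2] Asgari K., Montanari A., Saeed B.: Local minima of the empirical risk in high dimension: general theorems and convex examples. *arXiv:2502.01953*.

[3] Bauschke H.H., Combettes P.L.: *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer (2017).

[4] Boucheron S., Lugosi G., Massart P.: *Concentration Inequalities*. Oxford University Press (2013).

[5] Byrne C.: Iterative oblique projection onto convex sets and the split feasibility problem. *Inverse Problems* **18**, 441–453 (2002).

[6] Celentano M., Cheng C., Pananjady A., Verchand K.A.: State evolution beyond first-order methods I: rigorous predictions and finite-sample guarantees. *arXiv:2507.19611*.

[7] Celentano M., Montanari A., Wei Y.: The Lasso with general Gaussian designs with applications to hypothesis testing. *Ann. Statist.* **51** (2023).

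[8] Censor Y., Elfving T.: A multiprojection algorithm using Bregman projections in a product space. *Numer. Algorithms* **8**, 221–239 (1994).

[9] Censor Y., Gibali A., Reich S.: Algorithms for the split variational inequality problem. *Numer. Algorithms* **59**, 301–323 (2012).

[10] Evans L.C., Gariepy R.F.: *Measure Theory and Fine Properties of Functions*. CRC Press (1992).

[11] Gordon Y.: Some inequalities for Gaussian processes and applications. *Israel J. Math.* **50**, 265–289 (1985).

[12] Li G., Wei Y.: A non-asymptotic distributional theory of approximate message passing for sparse and robust regression. *arXiv:2401.03923*.

[13] Marcus A.W., Spielman D.A., Srivastava N.: Finite free convolutions of polynomials. *Probab. Theory Related Fields* **182** (2022).

[14] Miolane L., Montanari A.: The distribution of the Lasso: uniform control over sparse balls and adaptive parameter tuning. *Ann. Statist.* **49** (2021).

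[15] Moudafi A.: Split monotone variational inclusions. *J. Optim. Theory Appl.* **150**, 275–283 (2011).

[16] Olkin I., Pukelsheim F.: The distance between two random vectors with given dispersion matrices. *Linear Algebra Appl.* **48**, 257–263 (1982).

[17] Panahi A.: A Gaussian comparison theorem for training dynamics in machine learning. *arXiv:2603.09310*.

[18] Stojnic M.: A framework to characterize performance of LASSO algorithms. *arXiv:1303.7291*.

[19] Tang Y., Gibali A., Cho Y.J.: Simple inertial methods for solving split variational inclusions in Banach spaces.

[20] Thrampoulidis C., Oymak S., Hassibi B.: The Gaussian min-max theorem in the presence of convexity. *arXiv:1408.4837*.

[21] Vershynin R.: *High-Dimensional Probability*. Cambridge University Press (2018).

[22] A convex Gaussian min-max theorem for matrix variables. *arXiv:2612.44434*.

[23] A matrix Gordon inequality for non-convex min-max problems via nested Gibbs measures. *arXiv:2612.20278*.
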